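# Comparison of the Actual Progress of Two Prediction-Correction Methods for Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Yuan and Zhang compared the extra-gradient method with the forward-backward splitting method by ordering two lower bounds on their progress. We prove that their inequality holds for the actual progress near any solution at which the feasible set is locally a cone, and hence near every solution of a polyhedral problem. The geometric condition is necessary: without it, the order is reversed at points arbitrarily close to the solution of some smooth convex program. Under the same condition and for constant step sizes, we also compare the worst local convergence factors of the two methods on a fixed problem. The extra-gradient factor is never the larger one if the Jacobian at the solution is symmetric, the prediction step is below the reciprocal of its norm, and the correction step is at most $8/5$ (below $2$ at a nondegenerate solution). The same holds for a skew-symmetric Jacobian at a nondegenerate solution, if the correction step is below $2$ and the prediction step is sufficiently small.

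**Keywords:** monotone variational inequalities, extra-gradient methods, forward-backward splitting methods, polyhedral sets, local convergence factors

## 1. Introduction

Consider a nonempty closed convex set $\Omega\subset R^n$ and a continuous monotone mapping $F:R^n\to R^n$. The variational inequality VI$(\Omega,F)$ asks for a point $u^*\in\Omega$ with

$$(u-u^*)^TF(u^*)\ge0,\quad\forall u\in\Omega. \tag{1.1}$$

Two basic methods for (1.1) are the extra-gradient method of Korpelevich [13] and the modified forward-backward splitting method of Tseng [16]. Given $u\in\Omega$ and $\beta>0$, both compute the predictor $p=P_\Omega[u-\beta F(u)]$. With

$$e=u-p,\qquad g=\beta F(p),\qquad d=e-\beta(F(u)-F(p))$$

and a step size $\alpha>0$, their general correction steps are

$$\text{(FB)}\quad u^+_{\rm FB}=P_\Omega[u-\alpha d],\qquad\qquad\text{(EG)}\quad u^+_{\rm EG}=P_\Omega[u-\alpha g]. \tag{1.2}$$

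One usually chooses $\beta$ so that

$$\text{(A)}\quad\beta\|F(u)-F(p)\|\le\nu\|u-p\|,\qquad\nu\in(0,1),$$

and takes either $\alpha=1$ or $\alpha=\gamma\tau$, where $\tau=e^Td/\|d\|^2$ and $\gamma\in(0,2)$. The progress of method $X\in\{{\rm FB},{\rm EG}\}$ towards a solution $u^*$ is

$$\Theta_X:=\|u-u^*\|^2-\|u_X^+-u^*\|^2 .$$

He, Yuan and Zhang [11] showed that

$$\Theta_X\ge\Upsilon_X:=2\alpha e^Td-\alpha^2\|d\|^2+\|u-\alpha d-u_X^+\|^2 .$$

Their main result [11, Theorem 4] is

$$\Upsilon_{\rm EG}\ge\Upsilon_{\rm FB}+\|u^+_{\rm EG}-u^+_{\rm FB}\|^2. \tag{1.3}$$

Since (1.3) orders only lower bounds, it does not decide which of the two new points is closer to $u^*$.

He, Wang and Yang [10] carried the comparison to a wider family of contraction methods. Cai, Gu and He [1] proved the same $O(1/t)$ ergodic rate for both directions. More recently, a tight last-iterate rate was obtained for the extra-gradient method [2], and a Lyapunov function of that method was shown to be able to increase along Tseng's iteration [17]. Active set identification and local linear convergence of primal-dual methods, including the extra-gradient method, are studied in [3]. To our knowledge, none of these works orders the actual progress of the two corrections, or their local convergence factors on a given problem.

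We will determine exactly when the inequality

$$\Theta_{\rm EG}\ge\Theta_{\rm FB}+\|u^+_{\rm EG}-u^+_{\rm FB}\|^2 \tag{1.4}$$

is guaranteed near $u^*$. If $\Omega$ coincides near $u^*$ with a cone whose apex is $u^*$, then (1.4) holds near $u^*$ for every $F$ and all bounded step sizes. This covers every polyhedron, and so every nonlinear complementarity problem. Neither strict complementarity nor uniqueness of the solution is needed. At any other point $u^*$, even $\Theta_{\rm EG}\ge\Theta_{\rm FB}$ fails arbitrarily close to $u^*$ for a suitable $F$.

A comparison of single steps need not survive iteration. We prove that the order of the local convergence factors does survive for symmetric and for skew-symmetric Jacobians, under the step size and nondegeneracy conditions of Theorems 3 and 4. These two cases arise in convex minimization and in linear programming, respectively.

Section 2 collects the facts about convex sets that we need. Section 3 estimates $\Theta_{\rm EG}-\Theta_{\rm FB}$ on an arbitrary convex set, and Section 4 proves the main result. Section 5 compares convergence factors. Section 6 gives two examples that mark the limits of the theory, and Section 7 concludes.

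## 2. Preliminaries

All norms are Euclidean, and $\mathbb B(z,r)$ is the open ball with centre $z$ and radius $r$. For $z\in\Omega$, let

$$N_\Omega(z)=\{\xi\mid\xi^T(v-z)\le0,\ \forall v\in\Omega\}.$$

Then $z=P_\Omega(y)$ if and only if $y-z\in N_\Omega(z)$. In particular,

$$\zeta:=d-g=u-\beta F(u)-p\in N_\Omega(p). \tag{2.1}$$

For a solution $u^*$, monotonicity and (2.1) give

$$d^T(p-u^*)\ge g^T(p-u^*)\ge0. \tag{2.2}$$

If (A) holds and $u$ is not a solution, then $\|e-d\|\le\nu\|e\|$, and so $1/2<\tau\le1/(1-\nu)$.

The projection onto a closed convex cone $K$ is positively homogeneous and satisfies

$$y^TP_K(y)=\|P_K(y)\|^2,\qquad\|P_K(y)\|=\max_{h\in K,\ \|h\|\le1}h^Ty,\qquad\nabla\tfrac12\|P_K(y)\|^2=P_K(y). \tag{2.3}$$

We write $T$ for the tangent cone of $\Omega$ at $u^*$, that is, the closure of the cone generated by $\Omega-u^*$. We call $\Omega$ *conic at $u^*$*, with radius $r>0$, if

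$$\Omega\cap\mathbb B(u^*,r)=(u^*+T)\cap\mathbb B(u^*,r).$$

Following Klee [12], we call $\Omega$ *boundedly polyhedral* if its intersection with every cube is a polytope. Characterizations like the next one go back to [12], and we include the short proof.

**Lemma 1.** *The set $\Omega$ is conic at each of its points if and only if it is boundedly polyhedral.*

**Proof:** A polytope is conic at each of its points, as one sees by dropping the inactive constraints, and the property is local. Conversely, if $\Omega$ is conic everywhere, so is its intersection $W$ with a cube. Each $z\in W$ then has a neighbourhood in which every other point of $W$ is interior to a segment of $W$ on a ray from $z$. So the extreme points of the compact set $W$ have no accumulation point, and they are finite in number. □

**Lemma 2.** *Suppose that $0\in\Omega$, that ${\rm int}\,\Omega\ne\emptyset$, and that $\Omega$ is not conic at $0$. For every $r>0$ there are $p\in\Omega\cap\mathbb B(0,r)$, a unit vector $\omega\in N_\Omega(p)$ and $\varrho>0$ such that*

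$$\mathbb B(p-\varrho\omega,\varrho)\subset\Omega\quad\text{and}\quad0<\omega^Tp<\|p\|.$$

**Proof:** After decreasing $r$, we may assume that no nonzero $p\in\Omega\cap\mathbb B(0,r)$ belongs to $N_\Omega(p)$. Indeed, if such points $p_i$ tended to $0$, a cluster point of $p_i/\|p_i\|$ would be a unit vector in $T\cap N_\Omega(0)=\{0\}$. So the strict inequality $\omega^Tp<\|p\|$ will be automatic.

Since $\Omega\subset T$ and $\Omega$ is not conic at $0$, the set $(T\setminus\Omega)\cap\mathbb B(0,r)$ is nonempty. The positive multiples of interior points of $\Omega$ are dense in $T$. Hence this set contains a point $sq$ with $q\in{\rm int}\,\Omega$, and necessarily $s>1$. The segment from $q$ to $sq$ meets the boundary of $\Omega$ at some $\bar p=\bar sq$ with $\bar s>1$. Every unit vector $\bar\omega\in N_\Omega(\bar p)$ satisfies $\bar\omega^T(\bar p-q)>0$, and therefore $\bar\omega^T\bar p>0$.

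Take interior points $q_i\to\bar p$. Let $p_i$ be a boundary point nearest to $q_i$, and set $\varrho_i=\|p_i-q_i\|$ and $\omega_i=(p_i-q_i)/\varrho_i$. Then $p_i\to\bar p$ and $\mathbb B(q_i,\varrho_i)\subset\Omega$. A hyperplane supporting $\Omega$ at $p_i$ also supports this ball, so $\omega_i\in N_\Omega(p_i)$. All cluster points of $\{\omega_i\}$ lie in $N_\Omega(\bar p)$. Thus $\omega_i^Tp_i>0$ and $\|p_i\|<r$ for large $i$. □

## 3. The actual progress of one correction

**Theorem 1.** *Let $u\in\Omega$, let $\alpha,\beta>0$, and let $u^*$ be a solution. Set $\xi=u-\alpha d-u^+_{\rm FB}$ and*

$$\Delta:=\alpha\zeta^T(p-u^*)+\xi^T(u^+_{\rm FB}-u^*).$$

*Then*

$$\Theta_{\rm EG}\ge\Theta_{\rm FB}+\|u^+_{\rm EG}-u^+_{\rm FB}\|^2-2\Delta. \tag{3.1}$$

*If $\Omega$ is conic at $u^*$ with radius $r$ and $p,u^+_{\rm FB}\in\mathbb B(u^*,r)$, then $\Delta=0$ and (1.4) holds.*

**Proof:** Write $a=u^+_{\rm EG}$, $b=u^+_{\rm FB}$ and $\xi'=u-\alpha g-a$. By (2.1), $b-a=\xi'-\xi-\alpha\zeta$. Hence

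$$\Theta_{\rm EG}-\Theta_{\rm FB}-\|a-b\|^2=2(b-a)^T(a-u^*)=2(\xi'-\xi-\alpha\zeta)^T(a-u^*).$$

Since $\xi'\in N_\Omega(a)$, $\xi\in N_\Omega(b)$ and $\zeta\in N_\Omega(p)$, we have

$$\xi'^T(a-u^*)\ge0,\qquad\xi^T(a-u^*)\le\xi^T(b-u^*),\qquad\zeta^T(a-u^*)\le\zeta^T(p-u^*).$$

This proves (3.1).

Now let $\Omega$ be conic at $u^*$ and $z\in\Omega\cap\mathbb B(u^*,r)$. Both points $z\pm\varepsilon(z-u^*)$ lie in $\Omega$ for small $\varepsilon>0$. So every element of $N_\Omega(z)$ is orthogonal to $z-u^*$. Taking $z=p$ and $z=b$ gives $\Delta=0$. □

*Remark.* Expanding $\|u^+_{\rm FB}+\xi-u^*\|^2=\|u-\alpha d-u^*\|^2$ gives

$$\Theta_{\rm FB}=\Upsilon_{\rm FB}+2\alpha g^T(p-u^*)+2\Delta .$$

On every convex set, (3.1) and (2.2) therefore imply the estimate $\Theta_{\rm EG}\ge\Upsilon_{\rm FB}+\|u^+_{\rm EG}-u^+_{\rm FB}\|^2$ that is obtained from (1.3).

The coefficient of the last term in (1.4) cannot be increased. Take $\Omega=R_+$, $F\equiv1$, $\alpha<1$ and a small $u>0$. Then $u^+_{\rm EG}=u^*=0$ and $u^+_{\rm FB}=(1-\alpha)u$, so equality holds.

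For the usual step sizes, the region in which (1.4) holds is explicit.

**Corollary 1.** *Let $\Omega$ be conic at the solution $u^*$ with radius $r$, and let $u\in\Omega$ not be a solution. If (A) holds, $0<\alpha\le2\tau$ and $\|u-u^*\|<r\sqrt{1-\nu^2}$, then (1.4) holds.*

**Proof:** By (2.2),

$$\|u^+_{\rm FB}-u^*\|^2\le\|u-\alpha d-u^*\|^2\le\|u-u^*\|^2-2\alpha e^Td+\alpha^2\|d\|^2\le\|u-u^*\|^2 .$$

By (2.2) and (A), $e^T(p-u^*)\ge-\nu\|e\|\|p-u^*\|$. Therefore

$$\|u-u^*\|^2=\|e+(p-u^*)\|^2\ge(1-\nu^2)\|p-u^*\|^2 .$$

So $p$ and $u^+_{\rm FB}$ lie in $\mathbb B(u^*,r)$, and Theorem 1 applies. □

## 4. The main theoretical result

We first construct a single point at which the order of the two corrections is reversed.

**Lemma 3.** *Let $\Omega$ be as in Lemma 2, and let $r,\ell,\bar\alpha>0$. There are a convex function $f\ge0$ and a point $u\in\Omega$ with the following properties.*

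1. *The gradient $\nabla f$ is $\ell$-Lipschitz, $f$ vanishes near $0$, and $f(z)>0$ for $\|z\|>r$.*
2. *For $F=\nabla f$ and $\beta=1$, both $u$ and its predictor lie in $\mathbb B(0,r)$, and $\|u^+_{\rm FB}\|<\|u^+_{\rm EG}\|$ for all $\alpha\in(0,\bar\alpha]$.*

**Proof:** Take $p,\omega,\varrho$ from Lemma 2, and let $t$ be the unit vector in the direction of $p-(\omega^Tp)\omega$. Then $t^T\omega=0$ and $t^Tp>0$. Choose $s\in(0,1)$ so small that $w:=t-s\omega$ satisfies $w^Tp>0$. For $0<c\le\ell/8$, set

$$\eta=cs/4,\qquad\bar e=t-\eta\omega,\qquad\bar g=\bar e-\eta\omega-c(w^T\bar e)w .$$

Then $w^T\bar e=1+s\eta$ and

$$\omega^T\bar g=-2\eta+cs(1+s\eta)>0. \tag{4.1}$$

Since $\bar g\to t$ as $c\to0$, we can fix $c$ so that $\bar g^Tp>0$.

Let $\chi(x)=\min\{1,\max\{0,3x-1\}\}$, and let $P_r$ be the projection onto the closure of $\mathbb B(0,r)$. For $\varepsilon>0$ define

$$F(z)=\varepsilon\chi\!\left(\frac{\bar g^Tz}{\bar g^Tp}\right)\bar g+c\max\{0,w^T(z-p)\}\,w+\frac\ell2\,(z-P_r(z)).$$

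Each term is the gradient of a nonnegative convex function that vanishes near $0$. The third of these functions is positive for $\|z\|>r$. Let $f$ be their sum. The Lipschitz constant of $F$ is at most $3\varepsilon\|\bar g\|^2/\bar g^Tp+2c+\ell/2$, so property 1 holds for small $\varepsilon$.

Put $u=p+\varepsilon\bar e$. For small $\varepsilon$ we have $\|u\|<r$ and

$$F(p)=\varepsilon\bar g,\qquad F(u)=\varepsilon(\bar e-\eta\omega).$$

Thus $u-F(u)=p+\varepsilon\eta\omega$. So the predictor of $u$ is $p$, and $\zeta=\varepsilon\eta\omega$. The two points to be projected in (1.2) are

$$x:=u-\alpha g=p+\varepsilon(\bar e-\alpha\bar g),\qquad y:=u-\alpha d=x-\alpha\varepsilon\eta\omega .$$

By (4.1), each of $u,x,y$ has the form $p+\varepsilon v$, where $\omega^Tv\le-\eta$ and $v$ is bounded uniformly in $\alpha\in(0,\bar\alpha]$. For small $\varepsilon$, all three therefore lie in $\mathbb B(p-\varrho\omega,\varrho)\subset\Omega$. Hence $u^+_{\rm EG}=x$ and $u^+_{\rm FB}=y$. Finally,

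$$\|x\|^2-\|y\|^2=\alpha\varepsilon\eta\,\omega^T(x+y)=\alpha\varepsilon\eta\,(2\omega^Tp+O(\varepsilon)),$$

which is positive for all $\alpha\in(0,\bar\alpha]$ when $\varepsilon$ is small. □

**Theorem 2.** *Let $\Omega$ be closed and convex, and let $u^*\in\Omega$.*

(a) *Suppose that $\Omega$ is conic at $u^*$. Let $F$ be any continuous mapping for which $u^*$ solves (1.1), and let $\Lambda>0$. Then there is a neighbourhood $V$ of $u^*$ such that*

$$\Theta_{\rm EG}\ge\Theta_{\rm FB}+\|u^+_{\rm EG}-u^+_{\rm FB}\|^2,\qquad\forall u\in\Omega\cap V,\quad\forall\alpha,\beta\in(0,\Lambda].$$

(b) *Suppose that $\Omega$ is not conic at $u^*$. Let $\beta>0$ and $\nu\in(0,1)$. Then there are a convex function $f$ with unique minimizer $u^*$ and a sequence $u^j\to u^*$ in $\Omega$ such that $\beta\nabla f$ is $\nu$-Lipschitz and, for $F=\nabla f$,*

$$\Theta_{\rm EG}<\Theta_{\rm FB}\quad\text{at }u=u^j,\qquad\forall\alpha\in[1/j,j].$$

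*Consequently, (1.4) holds near every solution of every monotone variational inequality on $\Omega$ if and only if $\Omega$ is boundedly polyhedral.*

**Proof:** (a) Since $u^*=P_\Omega[u^*-\beta F(u^*)]$, we have

$$\|p-u^*\|\le\|u-u^*\|+\Lambda\|F(u)-F(u^*)\|,\qquad\|u^+_{\rm FB}-u^*\|\le\|u-u^*\|+\Lambda\|d\|.$$

As $u\to u^*$, it follows that $p\to u^*$, $d\to0$ and $u^+_{\rm FB}\to u^*$, uniformly in $\alpha$ and $\beta$. Now apply Theorem 1, whose proof does not use monotonicity.

(b) By translating $\Omega$ and scaling $f$, we may assume $u^*=0$ and $\beta=1$. We may also assume ${\rm int}\,\Omega\ne\emptyset$. Otherwise, we construct $f$ on $W={\rm span}\,\Omega$ and extend it by $f(P_Wz)+\frac\nu2\|z-P_Wz\|^2$, which changes none of the iterates.

We choose functions $f_j$, points $u^j$ and tolerances $\delta_j>0$ by induction. Take $r_j\le1/j$ so small that $f_1,\dots,f_{j-1}$ vanish on $\mathbb B(0,r_j)$, and put

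$$\ell_j=2^{-j}\min\{\nu,\delta_1,\dots,\delta_{j-1}\}.$$

Let $f_j$ and $u^j$ be given by Lemma 3 with $(r,\ell,\bar\alpha)=(r_j,\ell_j,j)$. The earlier functions do not affect the step from $u^j$. So $\|u^+_{\rm FB}\|<\|u^+_{\rm EG}\|$ also holds at $u^j$ for the mapping $\nabla(f_1+\dots+f_j)$. By continuity and the compactness of $[1/j,j]$, there is $\delta_j>0$ such that this strict inequality persists, for all $\alpha\in[1/j,j]$, when we add any $\delta_j$-Lipschitz mapping that vanishes at $0$.

Since $0\le f_j(z)\le\ell_j\|z\|^2/2$ and $\sum_j\ell_j\le\nu$, the function $f=\sum_jf_j$ is finite and convex, and its gradient is $\nu$-Lipschitz. It vanishes only at $0$, because $r_j\to0$. Finally, $\sum_{i>j}\ell_i\le\delta_j$, so the strict inequality at $u^j$ holds for $F=\nabla f$.

The last assertion follows from (a), (b) and Lemma 1. □

Under (A), the step size $\alpha=\gamma\tau$ stays in a compact subset of $(0,\infty)$, so both parts apply to this adaptive rule. In particular, suppose that $\Omega$ is a polyhedron and that either method, with bounded step sizes, converges to a solution $u^*$. Then (1.4) holds at all but finitely many of its iterates.

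## 5. Comparison of the local convergence factors

In this section $\alpha$ and $\beta$ are constant, $\Omega$ has more than one point and is conic at the solution $u^*$, and $F$ is differentiable at $u^*$ with Jacobian $J$. Monotonicity gives $h^TJh\ge0$ for all $h$.

Let $U_X$ be the mapping $u\mapsto u_X^+$, and define

$$Q_X(k):=\limsup_{u\to u^*,\ u\in\Omega\setminus\{u^*\}}\frac{\|U_X^k(u)-u^*\|}{\|u-u^*\|},\qquad R_X:=\lim_{k\to\infty}Q_X(k)^{1/k}.$$

These are the worst $k$-step factor and the worst asymptotic factor of method $X$ near $u^*$, for the given problem. Theorem 2(a) yields

$$Q_{\rm EG}(1)\le Q_{\rm FB}(1). \tag{5.1}$$

Let $C=\{h\in T\mid F(u^*)^Th=0\}$ be the critical cone, and let $S=I-\beta J$. Define two positively homogeneous Lipschitz mappings of $T$ into itself by

$$\Phi_{\rm FB}(h)=P_T[h-\alpha S(h-P_C(Sh))],\qquad\Phi_{\rm EG}(h)=P_C[h-\alpha\beta JP_C(Sh)]. \tag{5.2}$$

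**Lemma 4.** *We have $Q_X(k)=\max\{\|\Phi_X^k(h)\|\mid h\in T,\ \|h\|=1\}$. In particular, $Q_X(k+l)\le Q_X(k)Q_X(l)$, and the limit $R_X$ exists.*

**Proof:** Let $q$ be a positive multiple of $F(u^*)$. We use the classical expansion (cf. [7])

$$P_\Omega(u^*-q+y)=u^*+P_C(y)+o(\|y\|). \tag{5.3}$$

To verify it, note that $P_T(-q)=0$. For small $y$, the left side of (5.3) therefore equals $u^*+P_T(y-q)$. If $y=\varepsilon\hat y$ with $\|\hat y\|=1$, then $P_T(y-q)/\varepsilon$ minimizes $\frac12\|x-\hat y\|^2+q^Tx/\varepsilon$ over $x\in T$. The penalty $q^Tx$ is nonnegative on $T$ and vanishes there exactly on $C$. So the minimizer tends to $P_C(\hat y)$ as $\varepsilon\to0$. The convergence is uniform, because the minimizer is a nonexpansive function of $\hat y$.

We also have $P_\Omega(u^*+y)=u^*+P_T(y)$ for small $y$. Together with (5.3), this gives

$$U_X(u^*+h)=u^*+\Phi_X(h)+o(\|h\|).$$

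The assertion follows by composing this expansion $k$ times. □

If $\Omega$ is a polyhedron, then (5.3) has no remainder for small $y$ [4, Theorem 4.1.1]. If in addition $F$ is affine, (5.2) describes both methods exactly near $u^*$.

When $C=\{0\}$, we have $Q_{\rm EG}(k)=0$ and the comparison is trivial. We assume $C\ne\{0\}$ from now on.

We call $u^*$ *nondegenerate* if $C$ is a subspace. For complementarity problems this is strict complementarity. In that case let $A$ be the restriction of $P_CJ$ to $C$. The mapping $\Phi_{\rm EG}$ sends $T$ into $C$ and acts on $C$ as

$$G=I-\alpha\beta A+\alpha\beta^2A^2. \tag{5.4}$$

Hence $R_{\rm EG}$ is the spectral radius of $G$.

### 5.1. Symmetric Jacobians

**Theorem 3.** *In the setting of this section, let $J$ be symmetric and $\beta\|J\|<1$.*

(a) *If $0<\alpha\le8/5$, then $Q_{\rm EG}(k)\le Q_{\rm FB}(k)$ for every $k\ge1$, and hence $R_{\rm EG}\le R_{\rm FB}$.*

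(b) *If $0<\alpha<2$ and $u^*$ is nondegenerate, then $R_{\rm EG}\le R_{\rm FB}$. Moreover, let $\mu$ minimize $\mu(1-\mu)$ over the eigenvalues of $\beta A$, and let $h$ be a corresponding unit eigenvector. If $\mu>0$ and $Jh-Ah$ is not orthogonal to $T$, then $R_{\rm EG}<R_{\rm FB}$.*

**Proof:** We use the forward-backward envelope of Patrinos and Bemporad [14] (see also [5]) for the linearized problem:

$$\varphi(h)=\tfrac12h^TSh-\tfrac12\|P_C(Sh)\|^2 .$$

By (2.3), $\nabla\varphi(h)=S(h-P_C(Sh))$. Thus $\Phi_{\rm FB}(h)=P_T[h-\alpha\nabla\varphi(h)]$. Set

$$\kappa=\min\{2\varphi(h)\mid h\in T,\ \|h\|=1\},\qquad\lambda=1-\alpha\kappa .$$

Take a unit vector $x\in C$ and put $m=x^TSx\in(0,1]$. By (2.3), $\|P_C(Sx)\|\ge m$. Hence $\kappa\le m-m^2\le1/4$, and $\lambda\ge1-\alpha/4>0$.

Let $h_0$ attain $\kappa$. By homogeneity, $h_0$ minimizes $\varphi(h)-\frac\kappa2\|h\|^2$ over $T$. Therefore

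$$y:=\kappa h_0-\nabla\varphi(h_0)\in N_T(h_0)=N_T(\lambda h_0). \tag{5.5}$$

It follows that $\Phi_{\rm FB}(h_0)=P_T[\lambda h_0+\alpha y]=\lambda h_0$, and so

$$Q_{\rm FB}(k)\ge\lambda^k,\qquad\forall k\ge1. \tag{5.6}$$

(a) Let $h,h'\in T$ be unit vectors, and put $z=(h+h')/2$ and $\theta=\|z-h\|^2$. Then $\|z\|^2=1-\theta$ and $h^Th'=1-2\theta$. The function $\frac12\|P_C(S\,\cdot)\|^2$ is convex, $\|S\|\le1$, and $\nabla\varphi(h)^Th=2\varphi(h)$. Hence

$$\kappa(1-\theta)\le2\varphi(z)\le2\varphi(h)+2\nabla\varphi(h)^T(z-h)+\theta=\nabla\varphi(h)^Th'+\theta .$$

Consequently,

$$h'^T(h-\alpha\nabla\varphi(h))\le1-2\theta-\alpha\kappa(1-\theta)+\alpha\theta=\lambda-\theta(1+\lambda-\alpha).$$

For $\alpha\le8/5$ we have $1+\lambda-\alpha\ge2-5\alpha/4\ge0$. So (2.3) gives $Q_{\rm FB}(1)\le\lambda$. By Lemma 4, (5.1) and (5.6),

$$Q_{\rm EG}(k)\le Q_{\rm EG}(1)^k\le Q_{\rm FB}(1)^k\le\lambda^k\le Q_{\rm FB}(k).$$

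(b) The eigenvalues of $\beta A$ lie in $[0,1)$, so $G$ is positive definite and $R_{\rm EG}=1-\alpha\mu(1-\mu)$. Since $P_C(\pm Sh)=\pm(1-\mu)h$, we have $2\varphi(\pm h)=\mu(1-\mu)\ge\kappa$. By (5.6), $R_{\rm EG}\le\lambda\le R_{\rm FB}$.

Suppose that $R_{\rm EG}=R_{\rm FB}$. Then both $h$ and $-h$ attain $\kappa$. For $h_0=\pm h$, the vector in (5.5) is $y=\pm\beta\mu(Jh-Ah)$. Each of these two vectors has a nonpositive inner product with every element of $T$. Hence $\mu(Jh-Ah)$ is orthogonal to $T$, which proves the last assertion. □

### 5.2. Skew-symmetric Jacobians

Now let $J^T=-J$, and let $u^*$ be nondegenerate. By the Goldman-Tucker theorem [6], this covers the complementarity formulation of every linear program with a unique primal-dual solution.

We have $T=C\oplus K$, where $K=T\cap C^\perp$. With respect to $C\oplus C^\perp$, write

$$J=\begin{pmatrix}A&B\\-B^T&D\end{pmatrix}.$$

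Let $\sigma$ be the smallest singular value of $A$, and let $E=\ker(A^2+\sigma^2I)\subset C$. If $\sigma>0$, define for $z\in E$

$$z(\theta)=z\cos\theta-\sigma^{-1}Az\sin\theta,\qquad\psi(z)=P_K(-B^TAz),$$

and put

$$\Gamma=\min_{z\in E,\ \|z\|=1}\ \frac1{2\pi}\int_0^{2\pi}\|\psi(z(\theta))\|^2\,d\theta .$$

If $\sigma=0$, put $\Gamma=0$. The mappings $z\mapsto z(\theta)$ form a group of rotations of $E$, and $\Gamma$ does not depend on $\alpha$ or $\beta$. When $\Omega$ has interior points, $K$ spans $C^\perp$. In that case $\Gamma>0$ unless $A$ is singular or $B^T$ vanishes on an $A$-invariant plane in $E$.

**Theorem 4.** *In the setting of this section, let $J$ be skew-symmetric, let $u^*$ be nondegenerate, and fix $\alpha\in(0,2)$. There is $\beta_0>0$, depending on $\alpha$ and the problem, such that*

$$R_{\rm FB}^2\ge R_{\rm EG}^2+\alpha\Gamma\beta^4,\qquad\forall\beta\in(0,\beta_0).$$

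**Proof:** The matrix $G$ in (5.4) is normal. On $\ker(A^2+s^2I)$ it multiplies squared norms by

$$1-\alpha(2-\alpha)\beta^2s^2+\alpha^2\beta^4s^4 .$$

Put $\rho=R_{\rm EG}$. For small $\beta$ and some $c_0>0$ independent of $\beta$, it follows that $\rho=1-O(\beta^2)$ and

$$\|Gz\|=\rho\|z\|\quad(z\in E),\qquad\|Gy\|\le(\rho-c_0\beta^2)\|y\|\quad(y\in C\cap E^\perp). \tag{5.7}$$

By (5.2), $\Phi_{\rm FB}$ maps $(v,w)\in C\oplus K$ to

$$\begin{aligned}v^+&=Gv+\alpha\beta^2ABw,\\ w^+&=P_K[(1-\alpha)w-\alpha\beta^2B^T(Av+Bw)+\alpha\beta Dw].\end{aligned} \tag{5.8}$$

If $\sigma=0$, every point $(z,0)$ with $z\in E$ is fixed, and $R_{\rm FB}\ge1=\rho$. So let $\sigma>0$. On $E$ we then have $Gz=\rho z(\theta_\beta)$, where $\theta_\beta=\alpha\sigma\beta+O(\beta^3)$.

If $\Gamma=0$, there is a unit vector $z\in E$ with $\psi(z(\theta))=0$ for all $\theta$. The orbit of $(z,0)$ is $(G^kz,0)$, and again $R_{\rm FB}\ge\rho$. It remains to treat the case $\Gamma>0$.

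*Step 1: an invariant set.* Write $v=z+y$ with $z\in E$ and $y\in C\cap E^\perp$. We claim that, for suitable constants $c_1,c_2$ and all small $\beta$, the iteration (5.8) preserves the conditions

$$z\ne0,\qquad\|w-\beta^2\psi(z)\|\le c_1\beta^3\|z\|,\qquad\|y\|\le c_2\beta^2\|z\|. \tag{5.9}$$

Assume (5.9), with $\beta$ so small that $c_1\beta\le1$ and $c_2\beta\le1$. Then $\|w\|=O(\beta^2)\|z\|$ and $\|y\|\le\beta\|z\|$, with constants independent of $c_1$ and $c_2$. Since $-B^TAz-\psi(z)\in N_K(\psi(z))$, we also have

$$\beta^2\psi(z)=P_K[(1-\alpha)\beta^2\psi(z)-\alpha\beta^2B^TAz].$$

We compare this identity with (5.8), and use (5.7), the nonexpansiveness of $P_K$ and the Lipschitz continuity of $\psi$. This gives a constant $c_3>0$, independent of $c_1$, $c_2$ and $\beta$, such that

$$\begin{aligned}\|z^+-Gz\|&\le c_3\beta^4\|z\|,\qquad\|z^+-z\|\le c_3\beta\|z\|,\\ \|y^+\|&\le\big((\rho-c_0\beta^2)c_2+c_3\beta^2\big)\beta^2\|z\|,\\ \|w^+-\beta^2\psi(z^+)\|&\le\big(|1-\alpha|c_1+c_3\big)\beta^3\|z\|.\end{aligned} \tag{5.10}$$

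Choose $c_1=2c_3/(1-|1-\alpha|)$ and $c_2=2c_3/c_0$. Then

$$|1-\alpha|c_1+c_3\le c_1(1-c_3\beta),\qquad(\rho-c_0\beta^2)c_2+c_3\beta^2\le c_2(\rho-c_3\beta^4).$$

By the first line of (5.10), $\|z^+\|/\|z\|$ is at least $1-c_3\beta$ and at least $\rho-c_3\beta^4$. This proves the claim.

*Step 2: one iteration.* By (2.3) and $A^T=-A$, we have $z^TAB\psi(z)=\|\psi(z)\|^2$. Under (5.9), formula (5.8) therefore gives

$$\begin{aligned}\|z^+\|^2&=\rho^2\|z\|^2+2\alpha\beta^2(Gz)^TABw+O(\beta^8)\|z\|^2\\&=\rho^2\|z\|^2+2\alpha\beta^4\|\psi(z)\|^2+O(\beta^5)\|z\|^2 .\end{aligned}$$

Start from $(z_0,\beta^2\psi(z_0))$ with $0\ne z_0\in E$. Let $z_k$ be the component in $E$ of the $k$-th iterate, and let $\hat z_k=z_k/\|z_k\|$. By Step 1, uniformly in $k$,

$$\log\frac{\|z_{k+1}\|^2}{\|z_k\|^2}=\log\rho^2+2\alpha\beta^4\|\psi(\hat z_k)\|^2+O(\beta^5). \tag{5.11}$$

*Step 3: averaging.* By (5.10), $\hat z_{k+1}=\hat z_k(\theta_\beta)+O(\beta^4)$. Let $N=\lfloor2\pi/\theta_\beta\rfloor=O(1/\beta)$. Then $\hat z_{k+i}=\hat z_k(i\theta_\beta)+O(\beta^3)$ for $0\le i<N$. The function $\|\psi\|^2$ is Lipschitz on the unit sphere, so comparing a Riemann sum with its integral gives

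$$\frac1N\sum_{i=0}^{N-1}\|\psi(\hat z_{k+i})\|^2\ge\Gamma-O(\beta),$$

uniformly in $k$. Summing (5.11) over consecutive blocks of length $N$ and using Lemma 4, we obtain

$$\log R_{\rm FB}^2\ge\log\rho^2+2\alpha\Gamma\beta^4-O(\beta^5).$$

Since $\Gamma>0$ and $\rho\to1$ as $\beta\to0$, the theorem follows. □

## 6. Two examples

### 6.1. A Jacobian that is neither symmetric nor skew-symmetric

Theorems 3 and 4 do not extend to all monotone mappings. Let

$$\Omega=R\times R^2_+,\qquad F(u)=Ju+\begin{pmatrix}0\\1\\1\end{pmatrix},\qquad J=\begin{pmatrix}1&1&-1\\-1&0&0\\1&0&0\end{pmatrix}.$$

Take $\alpha=1$ and $0<\beta<1/\|J\|=1/2$. The solution $u^*=0$ is nondegenerate, and $R_{\rm EG}=\rho:=1-\beta+\beta^2$.

For $h=(v,w_1,w_2)$, put $s=w_1-w_2$. By (5.2), one FB step gives $w_1^+w_2^+=0$ and

$$v^+=\rho v+\beta^2s,\qquad s^+=-\beta^2(v+s).$$

The characteristic polynomial of this recursion is $(\lambda-\rho)(\lambda+\beta^2)+\beta^4$. It is positive at $-\beta^2$ and at $\rho$, and it is negative at their midpoint because $\rho>\beta^2$. Both roots thus have modulus below $\rho$. Hence $R_{\rm FB}<R_{\rm EG}$, although (1.4) holds at every point near $u^*$.

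### 6.2. A curved feasible set

Without the conic property, the reversal can be much stronger than in Lemma 3. Let $\Omega$ be the closed unit disc, $u^*=(0,1)^T$ and $F\equiv-u^*$. Take $\alpha\in(1,2)$ and $\beta=1/(\alpha-1)$. Then (A) holds and $\tau=1$.

For $u=u^*+h\in\Omega$ we have $h_2\le0$ and

$$p=u^*+\Big(\frac{\alpha-1}{\alpha}h_1,\,0\Big)^T+O(\|h\|^2),\qquad u-\alpha d=\big(1+(1-\alpha)h_2\big)u^*+O(\|h\|^2).$$

Since $(1-\alpha)h_2\ge0$, it follows that $u^+_{\rm FB}=u^*+O(\|h\|^2)$. On the other hand,

$$u^+_{\rm EG}=u^*+\Big(\frac{\alpha-1}{2\alpha-1}h_1,\,0\Big)^T+O(\|h\|^2).$$

So near $u^*$ the FB method converges at least quadratically, while the EG method converges only linearly when $h_1\ne0$.

## 7. Concluding remarks

The inequality that He, Yuan and Zhang proved for lower bounds holds for the actual progress near a solution, for every mapping $F$, exactly when the feasible set is conic at that solution. Under the conditions of Theorems 3 and 4, the advantage of the extra-gradient correction also carries over to the local convergence factors.

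Those two theorems concern constant step sizes and the worst starting point near the solution. They do not order two individual trajectories. We have not settled the symmetric case with a degenerate solution and $8/5<\alpha<2$, nor the skew-symmetric case with a degenerate solution or a large $\beta$.

## References

1. X. Cai, G. Gu, and B.S. He, "On the O(1/t) convergence rate of the projection and contraction methods for variational inequalities with Lipschitz continuous monotone operators," Comput. Optim. Appl., vol. 57, pp. 339–363, 2014.
2. Y. Cai, A. Oikonomou, and W. Zheng, "Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities," arXiv:2204.09228, 2022.
3. M. Díaz, P. Izquierdo Lehmann, H. Lu, and J. Yang, "Active set identification and rapid convergence for degenerate primal-dual problems," arXiv:2602.10436, 2026.
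4. F. Facchinei and J.S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer: New York, 2003.
5. P. Giselsson and M. Fält, "Envelope functions: Unifications and further properties," arXiv:1606.01327, 2016.
6. A.J. Goldman and A.W. Tucker, "Theory of linear programming," in Linear Inequalities and Related Systems, Princeton University Press, 1956, pp. 53–97.
7. A. Haraux, "How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities," J. Math. Soc. Japan, vol. 29, pp. 615–631, 1977.
8. B.S. He, "A class of projection and contraction methods for monotone variational inequalities," Appl. Math. Optim., vol. 35, pp. 69–76, 1997.
9. B.S. He and L.Z. Liao, "Improvements of some projection methods for monotone nonlinear variational inequalities," J. Optim. Theory Appl., vol. 112, pp. 111–128, 2002.
10. B.S. He, X. Wang, and J. Yang, "A comparison of different contraction methods for monotone variational inequalities," J. Comput. Math., vol. 27, pp. 459–473, 2009.
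11. B.S. He, X.M. Yuan, and J.J.Z. Zhang, "Comparison of two kinds of prediction-correction methods for monotone variational inequalities," Comput. Optim. Appl., vol. 27, pp. 247–267, 2004.
12. V. Klee, "Some characterizations of convex polyhedra," Acta Math., vol. 102, pp. 79–107, 1959.
13. G.M. Korpelevich, "The extragradient method for finding saddle points and other problems," Ekonomika i Matematicheskie Metody, vol. 12, pp. 747–756, 1976.
14. P. Patrinos and A. Bemporad, "Proximal Newton methods for convex composite optimization," in Proc. 52nd IEEE Conference on Decision and Control, 2013, pp. 2358–2363.
15. M.V. Solodov and P. Tseng, "Modified projection-type methods for monotone variational inequalities," SIAM J. Control Optim., vol. 34, pp. 1814–1830, 1996.
16. P. Tseng, "A modified forward-backward splitting method for maximal monotone mappings," SIAM J. Control Optim., vol. 38, pp. 431–446, 2000.
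17. M. Upadhyaya, P. Latafat, and P. Giselsson, "A Lyapunov analysis of Korpelevich's extragradient method with fast and flexible extensions," arXiv:2502.00119, 2025.

**Note.** The direction $d$, the step size $\gamma\tau$ and inequality (2.2) come from the earlier work on projection and contraction methods [8, 9, 15].
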